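\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf A Short Proof That Locally Asymptotically Stable $C^1$ Systems Have Partially Quadratic Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Jones and Peet on the existence of partially quadratic Lyapunov Functions (LFs) for a nonlinear Ordinary Differential Equation (ODE). The known proof uses growth conditions to estimate a coupling term. We instead rescale a LF of the reduced ODE by a distance function, after which it is enough to check a sign in two cases. The growth conditions are never used. Consequently, every locally asymptotically stable ODE with a $C^1$ vector field has, after a linear change of coordinates, a local $C^1$ LF that is quadratic in the stable variables of its linearization. This LF need not be polynomial.
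\end{abstract}

\section{Introduction}
Stability of an equilibrium is among the first properties one checks in any model given by a nonlinear Ordinary Differential Equation (ODE). When linearization does not decide the question, the usual certificate is a Lyapunov Function (LF). A numerical search for a LF, for instance by Sum-of-Squares (SOS) programming, becomes expensive as the number of states grows. It is therefore useful to know in advance that a LF with a simple structure exists.

Jones and Peet~\cite{JP} proposed the partially quadratic structure
\[
V(z_1,z_2)=J(z_1)+z_2^\top H(z_1)+z_2^\top Pz_2,
\]
where $z_1$ and $z_2$ are the center and stable variables of the linearization. Their main result, \cite[Thm.~3]{JP}, states that local asymptotic stability is equivalent to the existence of such a LF, provided the reduced ODE on the center manifold has a LF, $W$, satisfying certain growth conditions.

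The closest earlier constructions combine $W$ with a quadratic form, $Q$, in the deviation from the center manifold. Khalil~\cite[Thm.~8.2]{Khalil}, and later Haasdonk et al.~\cite{HHSW}, use $W+\sqrt{Q}$, which is neither $C^1$ nor partially quadratic. Jones and Peet use $W+Q$. Each of these proofs bounds how fast $W$ can increase off the manifold and then absorbs this bound into negative terms. In~\cite{JP} this step takes up most of the proof and is the reason for the growth conditions.

Rescaling one function before adding it to another is also an established technique, see~\cite{PCA}. From Sontag and Teel~\cite{ST} we borrow the rescaling by the integral of a weight, together with a verification in two cases. The sign condition behind our proof is the one found in Finsler's lemma~\cite{Finsler} and in Matrosov-type theorems. Strict LFs have been built under quantitative forms of this condition in~\cite{MN,MM,Saoud}.

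Our contribution is a proof of \cite[Thm.~3]{JP} that needs no coupling estimate. We take
\[
V=\int_0^{W}\sigma(s)\,ds+Q,
\]
where $\sigma(s)$ is the distance from the point $(s,0)$ to a compact subset of the plane. The two properties required of $\sigma$ can be read off from this definition. The argument works for an arbitrary $C^1$ LF of the reduced ODE. For $C^1$ vector fields it therefore gives the equivalence with no assumption on the reduced ODE, which \cite[Cor.~1]{JP} obtains when the center manifold is one dimensional. As in~\cite{JP}, the results are local, and $J$ and $H$ are $C^1$ functions.

\section{Notation}
The open Euclidean ball of radius $R$ about the origin is written $B_R(0)$. For $V\in C^1(\R^n,\R^m)$, the $n\times m$ matrix $\nabla V$ is the transpose of the Jacobian. The Jacobian with respect to $z_2$ alone is written $D_2$. For a matrix, $P>0$ means symmetric and positive definite. The distance from a point $p$ to a nonempty set $S$ is $\dist(p,S):=\inf_{q\in S}\|p-q\|_2$. A $C^1$ function defined only near the origin is extended to the whole space by multiplying it with a smooth cutoff equal to one near the origin.

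\section{ODEs and Lyapunov Functions}
We study the ODE
\begin{equation}\label{eq:ode}
\dot x(t)=f(x(t)),\qquad f\in C^1(\R^n,\R^n),\quad f(0)=0.
\end{equation}
For a $C^1$ function $V$ we write $\dot V(x):=\nabla V(x)^\top f(x)$. This is a continuous function of $x$ that vanishes at the origin.

\paragraph{Stability and Its Certificates}
We call the ODE \textbf{locally asymptotically stable} when the origin is stable in the sense of Lyapunov and attracts every solution that starts sufficiently close to it.

\begin{defn}\label{def:LF}
A LF for the ODE~\eqref{eq:ode} is a function $V\in C^1(\R^n,\R)$ with $V(0)=0$ such that, for some $R>0$,
\[
V(x)>0\ \text{ and }\ \dot V(x)<0\ \text{ for all }x\in B_R(0)\setminus\{0\}.
\]
\end{defn}

\begin{thm}[{Lyapunov's Second Method \cite[Thms.~4.1 and~4.17]{Khalil}}]\label{thm:lyap}
The ODE~\eqref{eq:ode} has a LF if and only if it is locally asymptotically stable.
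\end{thm}

\paragraph{Center and Stable Variables}
An eigenvalue of $\nabla f(0)$ with positive real part makes the origin unstable \cite[Thm.~4.7]{Khalil}. If there is no such eigenvalue, the real Jordan form provides linear coordinates $z=(z_1,z_2)\in\R^k\times\R^{n-k}$ in which the ODE reads
\begin{equation}\label{eq:split}
\begin{aligned}
\dot z_1&=f_1(z):=A_1z_1+g_1(z_1,z_2),\\
\dot z_2&=f_2(z):=A_2z_2+g_2(z_1,z_2).
\end{aligned}
\end{equation}
Here the eigenvalues of $A_1$ have zero real part, those of $A_2$ have negative real part, and each $g_i$ is $C^1$ with $g_i(0)=0$ and $\nabla g_i(0)=0$. Either block may be empty. The matrix $P:=\int_0^\infty e^{A_2^\top t}e^{A_2t}\,dt$ satisfies
\begin{equation}\label{eq:P}
P>0,\qquad PA_2+A_2^\top P=-I,
\end{equation}
where the equation follows by integrating $\frac{d}{dt}(e^{A_2^\top t}e^{A_2t})$ over $[0,\infty)$.

\begin{defn}\label{def:PQ}
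A LF for the ODE~\eqref{eq:split} is \textbf{partially quadratic} if
\begin{equation}\label{eq:form}
V(z_1,z_2)=J(z_1)+z_2^\top H(z_1)+z_2^\top Pz_2,
\end{equation}
where $J\in C^1(\R^k,\R)$, $H\in C^1(\R^k,\R^{n-k})$ and $P$ satisfies Eq.~\eqref{eq:P}.
\end{defn}

\paragraph{The Reduced ODE}
A center manifold is the graph of a function $\eta\in C^1(\R^k,\R^{n-k})$ such that $\eta(0)=0$, $\nabla\eta(0)=0$ and, for all $y$ near the origin,
\begin{equation}\label{eq:pde}
f_2(y,\eta(y))=\nabla\eta(y)^\top f_1(y,\eta(y)).
\end{equation}
One always exists (Thm.~\ref{thm:cm} in the Appendix). We fix any such $\eta$. The associated reduced ODE is
\begin{equation}\label{eq:red}
\dot y=f_1(y,\eta(y)).
\end{equation}

\paragraph{The Theorem of Jones and Peet}
The hypothesis of \cite[Thm.~3]{JP} is that some $W\in C^1(\R^k,\R)$ with $W(0)=0$ satisfies, for all $y\ne0$ near the origin,
\begin{equation}\label{eq:growth}
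\begin{gathered}
W(y)>0,\qquad \|\nabla W(y)\|_2<c_2\,\alpha(\|y\|_2),\\
\nabla W(y)^\top f_1(y,\eta(y))<-c_1\,\alpha(\|y\|_2)^2,
\end{gathered}
\end{equation}
where $c_1,c_2\ge0$ and $\alpha:[0,\infty)\to[0,\infty)$ has $\alpha(0)=0$. (In \cite[Eq.~(10)]{JP} the bounds involving $\alpha$ are also written at $y=0$. We exclude this point because they cannot be strict there.) The conclusion is that the ODE~\eqref{eq:split} is locally asymptotically stable if and only if it has a partially quadratic LF.

Any $W$ satisfying Eq.~\eqref{eq:growth} is in particular a LF for the reduced ODE~\eqref{eq:red}. This is the only property of $W$ we will use.

\section{Converse Partially Quadratic LFs by Rescaling}
We measure the deviation from the center manifold by
\[
w(z):=z_2-\eta(z_1),\qquad Q(z):=w(z)^\top Pw(z).
\]
The main result, Thm.~\ref{thm:main}, needs one preliminary fact: $Q$ decreases off the manifold. This fact is classical and is also an ingredient of the proofs in~\cite{JP,Khalil,HHSW}. We prove it directly.

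\begin{lem}\label{lem:Q}
Consider the ODE~\eqref{eq:split}. For all $z$ near the origin we have $\dot Q(z)\le0$, with equality only if $z_2=\eta(z_1)$.
\end{lem}
\begin{proof}
By Eq.~\eqref{eq:pde}, the function $\dot w(z)=f_2(z)-\nabla\eta(z_1)^\top f_1(z)$ vanishes at $z_2=\eta(z_1)$ for small $z_1$. Integrating in $z_2$ from this point gives $\dot w=Mw$, where
\[
M(z):=\int_0^1D_2\dot w\big(z_1,\eta(z_1)+t\,w(z)\big)\,dt.
\]
Since $D_2\dot w=D_2f_2-\nabla\eta^\top D_2f_1$, the matrix $M$ is continuous and $M(0)=A_2$. Now $\dot Q=w^\top(PM+M^\top P)w$. The matrix in parentheses equals $-I$ at the origin, so it is negative definite nearby.
\end{proof}

\begin{thm}[Existence of partially quadratic LFs]\label{thm:main}
Suppose the reduced ODE~\eqref{eq:red} has a LF, $W\in C^1(\R^k,\R)$. Then the ODE~\eqref{eq:split} has a partially quadratic LF and is locally asymptotically stable.
\end{thm}
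\begin{proof}
Let $\dot W(z):=\nabla W(z_1)^\top f_1(z)$ be the derivative of $W$ along the full ODE~\eqref{eq:split}. Choose a closed ball $K$ about the origin so small that, for $z\in K$, Lem.~\ref{lem:Q} applies, $\dot W(z)<1$, and $z_1$ lies in the ball on which $W$ is a LF. For $z\in K\setminus\{0\}$ we have
\begin{equation}\label{eq:sign}
\dot W(z)\ge0\quad\Longrightarrow\quad\dot Q(z)<0.
\end{equation}
Indeed, if $\dot Q(z)\ge0$ then $z_2=\eta(z_1)$ by Lem.~\ref{lem:Q}. Hence $z_1\neq0$, and $\dot W(z)<0$ because $W$ is a LF for the reduced ODE.

Now define
\begin{align*}
S&:=\big\{(W(z_1),\dot Q(z)):z\in K,\ \dot W(z)\ge0\big\}\subset\R^2,\\
\sigma(s)&:=\dist\big((s,0),S\big)\quad\text{for }s\in\R.
\end{align*}
The set $S$ is compact, and by Eq.~\eqref{eq:sign} it meets the horizontal axis exactly at $(0,0)$. So $\sigma$ is continuous and
\begin{align}
\sigma(s)&>0&&\text{if }s>0,\label{eq:s1}\\
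\sigma(W(z_1))&\le-\dot Q(z)&&\text{if }z\in K,\ \dot W(z)\ge0,\label{eq:s2}
\end{align}
where Eq.~\eqref{eq:s2} holds because $(W(z_1),\dot Q(z))$ is a point of $S$ at distance $-\dot Q(z)$ from $(W(z_1),0)$. Set
\begin{equation}\label{eq:V}
V(z):=\int_0^{W(z_1)}\sigma(s)\,ds+Q(z).
\end{equation}
This has the form~\eqref{eq:form}, with the $C^1$ functions $J=\int_0^W\sigma(s)\,ds+\eta^\top P\eta$ and $H=-2P\eta$. On $K$ the two terms of Eq.~\eqref{eq:V} are nonnegative. They both vanish exactly when $z_1=0$ and $z_2=\eta(0)=0$.

It remains to show that $\dot V=\sigma(W)\dot W+\dot Q$ is negative at each $z\in K\setminus\{0\}$.
\begin{itemize}
\item If $\dot W<0$ then $z_1\ne0$, since $\nabla W$ vanishes at the local minimum $0$. So $\sigma(W)>0$ by Eq.~\eqref{eq:s1}, and $\dot V<\dot Q\le0$.
\item If $\dot W\ge0$ then $\dot V\le(1-\dot W)\,\dot Q<0$ by Eqs.~\eqref{eq:s2} and~\eqref{eq:sign}.
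\end{itemize}
Thus $V$ is a LF, and Thm.~\ref{thm:lyap} gives local asymptotic stability.
\end{proof}

This proves \cite[Thm.~3]{JP} in full, since under Eq.~\eqref{eq:growth} both sides of its equivalence hold by Thm.~\ref{thm:main}. The function $\eta$ is already part of that statement, so the only stability result we have used is that a LF implies local asymptotic stability.

For comparison, the proof in~\cite{JP} first makes the Lipschitz constants of $g_1$ and $g_2$ smaller than a threshold computed from $c_1$, $c_2$ and the largest eigenvalue of $P$. It then bounds the coupling term $\nabla W^\top(g_1(z_1,z_2)-g_1(z_1,\eta(z_1)))$ using the Cauchy--Schwarz inequality and Eq.~\eqref{eq:growth}, splits this bound by Young's inequality, and absorbs the two pieces. All of these steps are replaced here by the definition of $\sigma$, at the price of a less explicit LF. Moreover, the threshold in~\cite{JP} is positive only if $c_1>0$, whereas the proof above also covers the case $c_1=0$ permitted by the statement.

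Because Thm.~\ref{thm:main} accepts any LF of the reduced ODE, the hypothesis on $W$ can be removed from the equivalence. Only at this point do we need the converse half of Thm.~\ref{thm:lyap}.

\begin{cor}\label{cor:all}
For every $k$, the ODE~\eqref{eq:split}, with its $C^1$ vector field, is locally asymptotically stable if and only if it has a partially quadratic LF.
\end{cor}
\begin{proof}
A LF implies local asymptotic stability by Thm.~\ref{thm:lyap}. Conversely, if the ODE is locally asymptotically stable then Thm.~\ref{thm:lyap} provides a LF, $U$. Take $\eta$ from Thm.~\ref{thm:cm} and let $W(y):=U(y,\eta(y))$, so that $W$ is $C^1$ and $W(0)=0$. For small $y\ne0$ we have $W(y)>0$ and, by the chain rule and Eq.~\eqref{eq:pde},
\[
\nabla W(y)^\top f_1(y,\eta(y))=\dot U(y,\eta(y))<0.
\]
Hence $W$ is a LF for the reduced ODE and Thm.~\ref{thm:main} applies.
\end{proof}

The proof of Thm.~\ref{thm:main} works with any continuous weight that satisfies Eqs.~\eqref{eq:s1} and~\eqref{eq:s2}. In the following example such a weight can be found by inspection, while no constant weight succeeds.

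\paragraph{An Illustrative Example}
Take the ODE
\begin{equation}\label{eq:ex}
\dot z_1=-z_1^5+z_1z_2,\qquad \dot z_2=-z_2,
\end{equation}
for which $A_1=0$, $A_2=-1$, $P=1/2$ and $\eta=0$. The reduced ODE is $\dot y=-y^5$. The function $W(y)=y^2/2$ satisfies Eq.~\eqref{eq:growth} with $c_1=0$, $c_2=2$ and $\alpha(s)=s$. Along the ODE~\eqref{eq:ex},
\[
\dot W=z_1^2(z_2-z_1^4),\qquad \dot Q=-z_2^2.
\]
For any $\lambda>0$, the derivative of $\lambda W+Q$ on the parabola $z_2=\lambda z_1^2/2$ is $\lambda^2z_1^4/4-\lambda z_1^6$, which is positive for small $z_1\ne0$. So $\lambda W+Q$ is not a LF.

On the other hand, $\dot W\ge0$ forces $z_1=0$ or $z_2\ge z_1^4$, and in both cases $16W^4=z_1^8\le-\dot Q$. The weight $\sigma(s)=16s^4$ therefore satisfies Eqs.~\eqref{eq:s1} and~\eqref{eq:s2}, and Eq.~\eqref{eq:V} gives
\[
V(z_1,z_2)=z_1^{10}/10+z_2^2/2.
\]
As a check, $\dot V=-(z_2-z_1^{10}/2)^2-z_1^{14}(1-z_1^6/4)$, which is negative on $B_1(0)\setminus\{0\}$.

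\section{Conclusion}
We have derived the existence of partially quadratic LFs from two sign conditions near the origin: $Q$ decreases off the center manifold and $W$ decreases on it. A distance function combines the two into a single LF, with no growth conditions. For $C^1$ vector fields, restricting attention to partially quadratic $C^1$ LFs therefore loses nothing in local stability analysis. The argument does not show that $J$ and $H$ can be chosen polynomial, so it does not settle the question raised in~\cite{JP} of when a partially quadratic SOS LF exists.

\section*{Appendix}
The following classical theorem is needed only to guarantee that a reduced ODE exists.

\begin{thm}[The Center Manifold Theorem, $C^1$ case~\cite{Vdb}]\label{thm:cm}
Let $A_1$, $A_2$, $g_1$ and $g_2$ be as in the ODE~\eqref{eq:split}. Then there are $r>0$ and a $C^1$ function $\eta:B_r(0)\subset\R^k\to\R^{n-k}$, with $\eta(0)=0$ and $\nabla\eta(0)=0$, that satisfies Eq.~\eqref{eq:pde} for all $y\in B_r(0)$.
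\end{thm}

\end{document}
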